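\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
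\newcommand{\Mp}[2]{\mathcal{M}'_{\Lm}(#1;#2)}
\newcommand{\rP}{\stackrel{P}{\longrightarrow}}

\title{Short Proofs of the Fundamental Limits of\\ Ridge-Regularized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taheri, Pedarsani and Thrampoulidis bounded from below the error of ridge-regularized convex empirical risk minimization in high-dimensional linear and binary models, for all losses and regularization parameters at once. We give short proofs of both bounds. The regularization parameter can be eliminated from the equations that describe the error, and each bound then follows from one projection and one completed square. This uses no smoothness of the loss or of the data distribution, and it solves the minimization that defines the bound. We also give a short, complete proof of the asymptotic theorem on which the binary bound rests, by showing that its three equations are the optimality condition of one unconstrained convex problem. The proof covers every finite convex loss with a nonzero derivative at the origin, including the hinge loss. Apart from textbook facts, the only result we quote is Gordon's comparison inequality.
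\end{abstract}

\section{Introduction}

A user of ridge-regularized empirical risk minimization (RERM) picks a convex loss $\Lm$ and a parameter $\la>0$, and estimates a unit vector $\x_0\in\R^n$ from iid data $(y_i,\ab_i)$, $i\in[m]$, by minimizing
\[
\frac1m\sum_{i=1}^m\Lm(y_i,\ab_i^T\x)+\frac\la2\|\x\|_2^2 .
\]
Taheri, Pedarsani and Thrampoulidis \cite{TPT} proved that no choice of $(\Lm,\la)$ brings the error below a threshold determined by a Fisher information. This is their main theorem. It has a linear and a binary version \cite[Thms.~2.1 and 3.2]{TPT}, and the binary version is supported by a theorem on exact asymptotics \cite[Thm.~3.1]{TPT}. This paper asks: \emph{Which properties of the loss and of the penalty are responsible for the threshold? How little is needed to derive it?} We reprove all three theorems, keeping their numbers and their setting.

\begin{ass}[High-dimensional asymptotics]\label{ass:HD}
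The dimensions $m,n$ tend to infinity with $m/n=\delta\in(0,\infty)$.
\end{ass}
\begin{ass}[Gaussian features]\label{ass:G}
The vectors $\ab_1,\dots,\ab_m$ are independent with law $\Nn(\mathbf 0,\mathbf I_n)$.
\end{ass}

\noindent\textbf{Overview of Contributions.}

\smallskip
\noindent$\bullet$~~For linear models, the two asymptotic equations give the norm of one vector and its inner product with another. The penalty is just one coordinate of the first vector, so the Cauchy--Schwarz inequality removes it together with the loss; see Theorem~\ref{thm:lin}.

\smallskip
\noindent$\bullet$~~For binary models, the penalty cancels exactly between two of the three equations; see Theorem~\ref{thm:bin}. In neither model do we need to know the range of the solution, which is where \cite{TPT} uses second derivatives and inverses of Moreau envelopes.

\smallskip
\noindent$\bullet$~~We obtain existence, uniqueness and convergence for the binary equations from the minimizer of one dual functional; see Theorem~\ref{thm:asy}. This replaces both the four-variable saddle-point analysis of \cite{TPT} and the reduction to that saddle point, whose steps are omitted there.

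\subsection{Prior Work}

The closest work is \cite{TPT}. Its method of testing the asymptotic equations against a score function comes from the unregularized setting \cite{BBEY,DM,TPT0}, and our proofs of the lower bounds belong to the same family. What we add is the elimination of the penalty. The resulting inequalities have familiar forms. The linear one resembles the van Trees inequality \cite{vT}. The function $K$ in the binary one, with the label added to the conditioning, describes Bayes-optimal approximate message passing; see, e.g., \cite{MZ}. Links between optimal losses and Bayesian inference are developed in \cite{AG,AKLZ}.

Exact asymptotics for RERM appear in \cite{EK,TAH} for linear models and in \cite{SAH,AKLZ,TPT} for binary ones. The idea of solving such equations through a convex problem over random variables is due to \cite{MRSY}. It is developed in \cite{BK} for robust regression, in \cite{KB} for unregularized single-index models with $C^1$ strictly convex losses, and in \cite{AMS} for smooth losses in multi-index models with a ridge penalty. The proof in \cite{KB} treats a constrained primal problem, and must show that its Lagrange multiplier is positive and unique. In \cite{AMS}, convergence comes from the Kac--Rice formula and random matrix theory. We use the Fenchel dual, which the ridge penalty makes unconstrained. Applying Gordon's inequality \cite{Gordon} to both sides of a duality is the idea behind the convex Gaussian min-max theorem \cite{Sto,TOH}. We evaluate each auxiliary problem at one explicit vector, so the ordinary law of large numbers suffices.

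\smallskip
\noindent\textbf{Notation.}~For random variables, $\ip XY=\E[XY]$ and $\|X\|^2=\E[X^2]$. The Euclidean norm is $\|\cdot\|_2$. The variable $G\sim\Nn(0,1)$ is independent of the data. If $Y$ has a differentiable density $p$, its Fisher information is $\Ic(Y)=\E[(p'(Y)/p(Y))^2]$. We write $\Mp x\tau$ for the $x$-derivative of the Moreau envelope $\min_v\{\Lm(v)+(x-v)^2/(2\tau)\}$, and $\Lm^*(u)=\sup_v\{uv-\Lm(v)\}$ for the conjugate of $\Lm$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Linear Models}\label{sec:lin}

Let $y_i=\ab_i^T\x_0+z_i$. For a proper, lower semicontinuous, convex $\Lm$, let $\widehat\x$ minimize $\frac1m\sum_i\Lm(y_i-\ab_i^T\x)+\frac\la2\|\x\|_2^2$.

\begin{ass}[Noise distribution]\label{ass:Z}
The $z_i$ are independent copies of $Z\sim P_Z$, where $\E[Z]=0$ and $0<\E[Z^2]<\infty$.
\end{ass}

\subsection{Background on Asymptotic Performance}

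With $V_a:=aG+Z$ and $\psi:=\Mp{V_\alpha}\tau$, the equations of \cite{EK,TAH} for $\alpha,\tau>0$ read
\begin{equation}\label{eq:lin}
(\la\delta\tau)^2+\delta\tau^2\|\psi\|^2=\alpha^2,
\qquad
\la\delta\tau\,\alpha+\delta\tau\ip G\psi=\alpha .
\end{equation}
As in \cite{TPT}, $(\Lm,P_Z)\in\mathcal C_{\rm lin}$ means that, for each $\la>0$, they have a unique solution $(\alpha_{\Lm,\la},\tau_{\Lm,\la})$ and $\|\widehat\x-\x_0\|_2^2\rP\alpha_{\Lm,\la}^2$.

\subsection{Fundamental Limits and Optimal Tuning}

\begin{thm}[Lower bound on $\alpha_{\Lm,\la}$]\label{thm:lin}
Under Assumptions \ref{ass:HD}--\ref{ass:Z}, let $\alpha_\star$ be the infimum of the set $\mathcal A$ of all $a>0$ such that
\begin{equation}\label{eq:A}
\frac{\delta(a^2-x^2\delta^2)\,\Ic(V_a)}{(1-x\delta)^2}=1\quad\text{for some }x\in[0,1/\delta).
\end{equation}
Then $\mathcal A$ is nonempty, and $\alpha_{\Lm,\la}\ge\alpha_\star$ whenever $(\Lm,P_Z)\in\mathcal C_{\rm lin}$ and $\la>0$.
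\end{thm}

The proof, in Section~\ref{app:lin}, rests on the inequality $\alpha^2(1+\delta\,\Ic(V_\alpha))\ge1$. It also identifies the optimal $x$, which \cite[Lemma 2.1]{TPT} uses as the regularization parameter of its candidate optimal loss.

\begin{cor}[The minimizer]\label{cor:lin}
If $Z$ has a density, then $\alpha_\star$ is the smallest positive root of $a^2(1+\delta\,\Ic(V_a))=1$, and it satisfies \eqref{eq:A} with $x=\alpha_\star^2/\delta$.
\end{cor}

In \cite{TPT} the infimum is written as a minimum. Without a density it need not be attained, as an example in Section~\ref{app:lin} shows.

\section{Binary Models}\label{sec:bin}

Let $y_i=f(\ab_i^T\x_0)\in\{\pm1\}$ for a possibly random link $f$, and let $\widehat\w$ minimize
\[
R(\w):=\frac1m\sum_{i=1}^m\Lm(y_i\ab_i^T\w)+\frac\la2\|\w\|_2^2 .
\]
Put $U:=Sf(S)$, with $S\sim\Nn(0,1)$. Since $|U|=|S|$, the variable $U$ has a density and $\|U\|=1$.

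\begin{ass}[Link function]\label{ass:f}
The mean $\nu_f:=\E[U]$ is nonzero.
\end{ass}

\subsection{Asymptotic Performance}

With $\psi:=\Mp{\alpha G+\mu U}\tau$, the equations for $\alpha>0$, $\mu\in\R$, $\tau>0$ are
\begin{equation}\label{eq:bin}
\ip U\psi=-\la\mu,\qquad
\delta\tau^2\|\psi\|^2=\alpha^2,\qquad
\delta\tau\ip G\psi=\alpha(1-\la\delta\tau).
\end{equation}
As in \cite{TPT}, $(\Lm,f)\in\mathcal C_{\rm bin}$ means that, for each $\la>0$, they have a unique solution and
\[
\frac{|\widehat\w^T\x_0|}{\|\widehat\w\|_2}\rP\frac1{\sqrt{1+\sigma_{\Lm,\la}^2}},
\qquad\text{where }\sigma_{\Lm,\la}:=\frac{\alpha}{|\mu|}\in(0,\infty].
\]

\begin{thm}[Asymptotics for binary RERM]\label{thm:asy}
Under Assumptions \ref{ass:HD} and \ref{ass:G}, let $\Lm:\R\to\R$ be convex, and differentiable at $0$ with $\Lm'(0)\ne0$. For each $\la>0$, the system \eqref{eq:bin} has exactly one solution, and
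\[
\widehat\w^T\x_0\rP\mu,\qquad \|\widehat\w-(\widehat\w^T\x_0)\x_0\|_2\rP\alpha .
\]
In particular, $(\Lm,f)\in\mathcal C_{\rm bin}$.
\end{thm}

The proof is in Section~\ref{app:asy}. The version in \cite{TPT} also requires Assumption~\ref{ass:f} and a loss that is twice differentiable and bounded below, with $\E[\Lm(G)]<\infty$. Its authors conjectured that their conditions could be weakened.

\subsection{Fundamental Limits and Optimal Tuning}

Let $W_s:=sG+U$. The bound of \cite{TPT} is stated in terms of
\[
\Phi(s,x):=\frac{1-s^2(1-s^2\Ic(W_s))}{\delta s^2(s^2\Ic(W_s)+\Ic(W_s)-1)}-2x+x^2\delta\Big(1+\frac1{s^2}\Big).
\]
The quantity behind this expression is the squared norm of a projection,
\[
K(s):=\big\|\,\E[\,G-sU\mid W_s\,]\,\big\|^2 .
\]

\begin{thm}[Lower bound on $\sigma_{\Lm,\la}$]\label{thm:bin}
Under Assumptions \ref{ass:HD}, \ref{ass:G} and \ref{ass:f}, the minimum
\[
\sigma_\star:=\min\{s>0:\ \Phi(s,x)=1\text{ for some }x\in[0,1/\delta)\}
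\]
exists, and $\sigma_{\Lm,\la}\ge\sigma_\star$ whenever $(\Lm,f)\in\mathcal C_{\rm bin}$ and $\la>0$. Moreover, $\sigma_\star$ is the smallest positive root of $\delta K(s)=1$, and the corresponding $x$ is $\sigma_\star^2/(\delta(1+\sigma_\star^2))$.
\end{thm}

The proof is in Section~\ref{app:bin}. Its idea is that the ridge penalty does not change when the estimator is rotated towards $\x_0$. Such a rotation moves $\alpha G+\mu U$ along $\mu G-\alpha U$, so the equation in that direction cannot contain $\la$.

For comparison, the proof in \cite[Sec.~D.3]{TPT} keeps $\la\tau$ throughout. It rescales the loss, applies Cauchy--Schwarz with two coefficients that are then tuned, and treats feasibility separately. Like the linear proof, it needs a lemma stating that $\la\delta\tau<1$, proved there for twice differentiable losses \cite[Lemmas C.1 and D.1]{TPT}. None of these steps occurs here. The proofs of Theorems \ref{thm:lin} and \ref{thm:bin} use only Lemma~\ref{lem:F} and can be read without Section~\ref{app:asy}.

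\section{Conclusion and Future Work}

The lower bounds use one property of the loss, namely that $\psi$ is a function of $V_\alpha$ or of $\alpha G+\mu U$. Convexity is needed only to show that the equations describe the estimator. We have not addressed when the candidate optimal losses of \cite{TPT} are convex, which is what attainment of the bounds depends on. It would also be useful to know whether the penalty can be eliminated as simply when the features are correlated.

\appendix

\section{Useful Facts}

\subsection{On Convex Functions}

Let $\Lm:\R\to\R$ be convex. The following facts are standard. The conjugate $\Lm^*$ is convex and lower semicontinuous, and
\begin{equation}\label{eq:FY}
\Lm(v)+\Lm^*(u)\ge uv,\quad\text{with equality if and only if }u\in\partial\Lm(v).
\end{equation}
Taking $v=\pm1$ gives $\Lm^*(u)\ge|u|-\max\{\Lm(1),\Lm(-1)\}$. For $\tau>0$, the function $\Mp\cdot\tau$ is Lipschitz, and
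\begin{equation}\label{eq:prox}
u=\Mp x\tau\iff u\in\partial\Lm(x-\tau u).
\end{equation}

\subsection{On Fisher Information}

Part (a) below is classical, and the limit at $0$ in part (b) is known from \cite{WV}. We include the proofs.

\begin{lem}\label{lem:F}
Let $Z$ be square integrable and independent of $G$. Put $Y=sG+Z$ and $\Gb=\E[G\mid Y]$.

(a) If $s\ne0$, then $\|\Gb\|^2=s^2\Ic(Y)$ and $\ip\Gb Y=s$. Hence $\Ic(Y)\ge1/\|Y\|^2$.

(b) If $Z$ has a density, then $\|\Gb\|$ is continuous in $s\in\R$ and vanishes at $s=0$.
\end{lem}

\begin{proof}
(a) The density of $Y$ is $p(y)=\E[\phi_s(y-Z)]$, where $\phi_s$ is the density of $sG$. Differentiation and Bayes' rule give $p'(Y)/p(Y)=-\E[Y-Z\mid Y]/s^2=-\Gb/s$. Also $\ip\Gb Y=\ip GY=s$. The last claim is Cauchy--Schwarz.

(b) We have $\|\Gb\|^2=1-d(s)^2$, where $d(s)=\min_\theta\|G-\theta(sG+Z)\|$ over measurable $\theta$, and $d(0)=1$. Let $G_k$ be $G$ clipped to $[-k,k]$, and let $d_k(s)=\min_\theta\|G_k-\theta(sG+Z)\|$. Here one may require $|\theta|\le k$, so
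\[
|d_k(s)^2-d_k(s')^2|\le4k^2\,\E\int|p_Z(y-sG)-p_Z(y-s'G)|\,dy .
\]
Translation is continuous in $L^1$, so $d_k$ is continuous. Finally, $\sup_s|d(s)-d_k(s)|\le\|G-G_k\|\to0$.
\end{proof}

\subsection{On Gaussian Comparison}

\begin{thm}[Gordon's inequality \cite{Gordon}, in the form of {\cite[Thm.~II.1(i)]{TOH}}]\label{thm:gordon}
Let $\Bb\in\R^{m\times d}$, $\gb\in\R^m$ and $\hb\in\R^d$ have independent $\Nn(0,1)$ entries. Let $\ub$ and $\vb$ range over nonempty compact subsets of $\R^m$ and $\R^d$, and let $Q(\ub,\vb)$ be continuous. For every $c\in\R$,
\[
\Pro\Big(\min_\vb\max_\ub\,\{\ub^T\Bb\vb+Q\}<c\Big)
\le2\,\Pro\Big(\min_\vb\max_\ub\,\{\|\vb\|_2\,\gb^T\ub+\|\ub\|_2\,\hb^T\vb+Q\}\le c\Big).
\]
\end{thm}
Transposing $\Bb$ gives the same statement with $\min_\ub\max_\vb$ on both sides.

\section{Asymptotics for Binary RERM: Proof of Theorem \ref{thm:asy}}\label{app:asy}

\subsection{Existence and Uniqueness}

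Let $\Hc$ be the Hilbert space of square-integrable functions of $(G,U)$. To each $\psi\in\Hc$ attach
\begin{equation}\label{eq:triple}
\alpha=\frac1\la\Big(\frac{\|\psi\|}{\sqrt\delta}-\ip G\psi\Big)_+,\qquad
\mu=-\frac{\ip U\psi}\la,\qquad
\tau=\frac{\alpha}{\sqrt\delta\,\|\psi\|}\quad(\text{if }\psi\ne0).
\end{equation}
For $\alpha,\tau>0$ these three relations are a rearrangement of \eqref{eq:bin}. We show that the solutions of \eqref{eq:bin} correspond to the minimizers of the convex functional
\[
D(\psi):=\E[\Lm^*(\psi)]+\frac\la2\big(\alpha(\psi)^2+\mu(\psi)^2\big).
\]

\noindent\textbf{A minimizer exists and is nonzero.}~~Let $c=\Lm'(0)$. Then $\Lm^*(c)=-\Lm(0)$, so $D(c)<\infty$. By Fatou's lemma, $D$ is lower semicontinuous. Choose a bounded $G_0\in\Hc$ with $\|G-G_0\|\le1/(2\sqrt\delta)$. By \eqref{eq:FY} and $\alpha^2\ge2\alpha-1$,
\[
D(\psi)\ge\ip{G_0}\psi-\E[\Lm(G_0)]+\frac{\|\psi\|}{\sqrt\delta}-\ip G\psi-\frac\la2
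\ge\frac{\|\psi\|}{2\sqrt\delta}-\E[\Lm(G_0)]-\frac\la2 .
\]
Thus $D$ is coercive and attains its minimum. Since $c\ne0$, we have $D(0)=-\inf\Lm>\Lm^*(c)$. Either $D(0)=\infty$, or convexity of $\Lm^*$ gives $D(\theta c)\le D(0)-\theta(D(0)-\Lm^*(c))+O(\theta^2)$ as $\theta\downarrow0$. In both cases $0$ is not a minimizer.

\smallskip
\noindent\textbf{Optimality condition.}~~At $\psi\ne0$, the second term of $D$ is differentiable, with gradient $-X$, where
\[
X:=\alpha G+\mu U-\tau\psi .
\]
By convexity, $\psi$ minimizes $D$ if and only if it minimizes $\chi\mapsto\E[\Lm^*(\chi)-X\chi]$ over $\Hc$. This in turn is equivalent to
\begin{equation}\label{eq:opt}
\psi\in\partial\Lm(X)\quad\text{almost surely.}
\end{equation}
Indeed, by \eqref{eq:FY}, condition \eqref{eq:opt} says that $\psi$ minimizes the integrand pointwise. If it fails, then replacing $\psi$ by the right derivative $\Lm'_+(X)$ on $\{|X|\le k\}$, for $k$ large, lowers the expectation.

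\smallskip
\noindent\textbf{Minimizers correspond to solutions.}~~Suppose that a minimizer has $\alpha=0$. Then $X=\mu U$ is either zero or has a density, so $\Lm$ is almost surely differentiable at $X$. Hence $\psi=\Lm'(\mu U)$ is independent of $G$, and \eqref{eq:triple} gives $\la\alpha=\|\psi\|/\sqrt\delta>0$, a contradiction. So $\alpha,\tau>0$, and by \eqref{eq:prox} condition \eqref{eq:opt} reads $\psi=\Mp{\alpha G+\mu U}\tau$. Therefore $(\alpha,\mu,\tau)$ solves \eqref{eq:bin}. Conversely, the variable $\psi$ of any solution of \eqref{eq:bin} is a nonzero element of $\Hc$ satisfying \eqref{eq:triple} and \eqref{eq:opt}, so it minimizes $D$.

\smallskip
\noindent\textbf{Uniqueness.}~~Let $\psi_0,\psi_1$ be minimizers, with midpoint $\bar\psi$. Each of the three convex summands of $D$ must be affine on the segment between them. Hence
\[
\frac{\alpha(\psi_0)^2+\alpha(\psi_1)^2}2=\alpha(\bar\psi)^2\le\Big(\frac{\alpha(\psi_0)+\alpha(\psi_1)}2\Big)^2,
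\]
which forces $\alpha(\psi_0)=\alpha(\psi_1)=\alpha(\bar\psi)>0$. By \eqref{eq:triple}, $\|\psi_0+\psi_1\|=\|\psi_0\|+\|\psi_1\|$, so $\psi_1$ is a positive multiple of $\psi_0$. Since $\alpha(\cdot)$ is positively homogeneous, $\psi_1=\psi_0$.

\subsection{Convergence of the Estimator}

Fix the minimizer $\psi$ and its $\alpha,\mu,\tau,X$. By \eqref{eq:FY}, \eqref{eq:triple} and \eqref{eq:opt}, the variables $\Lm^*(\psi)$ and $\Lm(X)$ are integrable, and their expectations add up to $\ip X\psi=-\la(\alpha^2+\mu^2)$. We may therefore set
\[
R_0:=-\E[\Lm^*(\psi)]-\frac\la2(\alpha^2+\mu^2)=\E[\Lm(X)]+\frac\la2(\alpha^2+\mu^2).
\]

By rotational invariance, let $\x_0$ be the first basis vector, and write $\w=(w_1,\w_\perp)$. The vector of margins $y_i\ab_i^T\w$ equals $w_1\Ub+\Bb\w_\perp$. Here $\Ub$ has iid entries distributed as $U$. The matrix $\Bb\in\R^{m\times(n-1)}$ is standard Gaussian and independent of $\Ub$, because the signs $y_i$ are independent of the last $n-1$ features.

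Take $\gb,\hb$ as in Theorem~\ref{thm:gordon}, independent of $\Ub$. Evaluating the functions $\psi$ and $X$ at the pairs $(g_i,U_i)$ gives vectors $\bm\psi,\Xb\in\R^m$. Fix $0<\eps<\min\{1,2\la\tau\alpha\}$, and define the compact convex sets
\begin{align*}
\mathcal U&=\Big\{\ub:\ \tfrac1m\textstyle\sum_i\Lm^*(u_i)\le\E[\Lm^*(\psi)]+\eps,\quad\big|\tfrac1m\Ub^T\ub+\la\mu\big|\le\eps\Big\},\\
\mathcal Z&=\Big\{\zb:\ \tfrac1m\textstyle\sum_i\Lm(z_i)\le\E[\Lm(X)]+\eps,\quad\tfrac1m\|\zb\|_2^2\le\|X\|^2+1\Big\}.
\end{align*}
By the law of large numbers, $\bm\psi\in\mathcal U$ and $\Xb\in\mathcal Z$ w.h.p. The two sets do not depend on $\Bb,\gb,\hb$. We apply Theorem~\ref{thm:gordon} conditionally on $\Ub$, on the event that they are nonempty, and then average over $\Ub$.

\smallskip
\noindent\textbf{Lower bound on the risk.}~~When $\bm\psi\in\mathcal U$,
\[
\frac1m\min_{\|\vb\|_2=1}\max_{\ub\in\mathcal U}\big\{\gb^T\ub+\|\ub\|_2\,\hb^T\vb\big\}
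\ge\frac{\gb^T\bm\psi-\|\bm\psi\|_2\|\hb\|_2}m
\rP\ip G\psi-\frac{\|\psi\|}{\sqrt\delta}=-\la\alpha .
\]
By Theorem~\ref{thm:gordon}, w.h.p.\ every $\w_\perp$ admits a $\ub\in\mathcal U$ with $\frac1m\ub^T\Bb\w_\perp\ge-(\la\alpha+\eps)\|\w_\perp\|_2$. Apply \eqref{eq:FY} to each margin with this $\ub$. We find that w.h.p., for all $\w$,
\begin{align}
R(\w)&\ge-\E[\Lm^*(\psi)]-\la\mu w_1-\la\alpha\|\w_\perp\|_2+\frac\la2\|\w\|_2^2-\eps\,(1+|w_1|+\|\w_\perp\|_2)\notag\\
&=R_0+\frac\la2\Delta(\w)^2-\eps\,(1+|w_1|+\|\w_\perp\|_2),\label{eq:low}
\end{align}
where $\Delta(\w):=\big((w_1-\mu)^2+(\|\w_\perp\|_2-\alpha)^2\big)^{1/2}$.

\smallskip
\noindent\textbf{Upper bound on the risk.}~~Let $\beta=\alpha+\eps$ and $Q(\ub)=\max_{\zb\in\mathcal Z}\ub^T(\mu\Ub-\zb)$. When $\Xb\in\mathcal Z$, the choices $\vb=\beta\hb/\|\hb\|_2$ and $\zb=\Xb$ give
\[
\min_{\|\ub\|_2=1}\max_{\|\vb\|_2\le\beta}\big\{\|\vb\|_2\,\gb^T\ub+\hb^T\vb+Q(\ub)\big\}
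\ge\beta\|\hb\|_2-\|\tau\bm\psi+\eps\gb\|_2 .
\]
Divided by $\sqrt m$, the right side tends in probability to $\beta/\sqrt\delta-\|\tau\psi+\eps G\|$. This limit is positive, because by \eqref{eq:bin}
\[
\beta^2/\delta-\|\tau\psi+\eps G\|^2=\eps\,(2\la\tau\alpha-\eps+\eps/\delta)>0 .
\]
By Theorem~\ref{thm:gordon}, w.h.p.\ the compact convex set $\{\mu\Ub+\Bb\vb-\zb:\ \|\vb\|_2\le\beta,\ \zb\in\mathcal Z\}$ has a nonnegative support function, and so contains the origin. That is, some $\w=(\mu,\vb)$ with $\|\vb\|_2\le\beta$ has its vector of margins in $\mathcal Z$. Hence, w.h.p.,
\begin{equation}\label{eq:up}
R(\widehat\w)\le\E[\Lm(X)]+\eps+\frac\la2(\beta^2+\mu^2)\le R_0+\eps\,(1+\la\alpha+\la).
\end{equation}

Together, \eqref{eq:low} and \eqref{eq:up} give $\Delta(\widehat\w)^2\le C\eps\,(1+\Delta(\widehat\w))$ w.h.p., with $C$ depending only on $\la,\alpha,\mu$. Since $\eps$ can be arbitrarily small, $\Delta(\widehat\w)\rP0$. The correlation then tends to $|\mu|/\sqrt{\alpha^2+\mu^2}$.\qed

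\section{Fundamental Limits for Linear Models: Proofs for Section \ref{sec:lin}}\label{app:lin}

Put $F(a):=a^2(1+\delta\,\Ic(V_a))$.

\subsection{Proof of Theorem \ref{thm:lin}}

Let $(\alpha,\tau)$ solve \eqref{eq:lin}. Since $\psi$ is a function of $V_\alpha$, we may replace $G$ by $\Gb=\E[G\mid V_\alpha]$ in $\ip G\psi$. Then \eqref{eq:lin} says that the vector $(\la\delta\tau,\sqrt\delta\,\tau\psi)\in\R\times L^2$ has norm $\alpha$, and has inner product $\alpha$ with $(\alpha,\sqrt\delta\,\Gb)$. The second vector therefore has norm at least one. By Lemma~\ref{lem:F}(a), this means
\[
F(\alpha)\ge1 .
\]

With $t=x\delta$, the equation in \eqref{eq:A} reads
\[
a^2=t^2+\frac{(1-t)^2}{\delta\,\Ic(V_a)}=t_a+\frac{(t-t_a)^2}{1-t_a},
\qquad t_a:=\frac1{1+\delta\,\Ic(V_a)}\in(0,1).
\]
The right side is at least $t_a$, and it takes every value in $[t_a,1)$ as $t$ runs over $[t_a,1)$. Since $a^2\ge t_a$ is the same as $F(a)\ge1$,
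\begin{equation}\label{eq:incl}
\{0<a<1:\ F(a)\ge1\}\ \subseteq\ \mathcal A\ \subseteq\ \{a>0:\ F(a)\ge1\}.
\end{equation}
By Lemma~\ref{lem:F}(a), $F(a)\ge a^2+\delta a^2/(a^2+\E[Z^2])$, so $F(a_0)\ge1$ for some $a_0\in(0,1)$. Thus $a_0\in\mathcal A$ and $\min\{\alpha,a_0\}\in\mathcal A$, which gives $\alpha\ge\alpha_\star$.\qed

\subsection{Proof of Corollary \ref{cor:lin}}

By Lemma~\ref{lem:F}, $F$ is continuous and $F(0^+)=0$. So $F=1$ has a smallest positive root $r\le a_0<1$, and $F<1$ on $(0,r)$. By \eqref{eq:incl}, $r=\min\mathcal A$, and the corresponding $t$ is $t_r=r^2$.\qed

\smallskip
The density assumption cannot simply be dropped. Let $Z$ be uniform on $\{\pm1\}$ and $\delta>1$. Estimating $G$ by $(V_a-\operatorname{sign}V_a)/a$ shows that $0\le1-a^2\Ic(V_a)\le4\Pro(G>1/a)/a^2$. Hence $F(0^+)=\delta>1$, and $\mathcal A$ contains all small $a>0$.

\section{Fundamental Limits for Binary Models: Proof of Theorem \ref{thm:bin}}\label{app:bin}

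Let $(\alpha,\mu,\tau)$ solve \eqref{eq:bin}. If $\mu=0$, then $\sigma_{\Lm,\la}=\infty$ and the bound is trivial. Otherwise put $s=\alpha/\mu$, so that $\psi$ is a function of $W_s$. The first and third equations give
\[
\delta\tau\ip{G-sU}\psi=\alpha(1-\la\delta\tau)+\la\delta\tau s\mu=\alpha .
\]
Condition on $W_s$ and apply Cauchy--Schwarz. By the second equation, $\alpha^2\le\delta^2\tau^2\|\psi\|^2K(s)=\delta\alpha^2K(s)$. The symmetry of $G$ makes $K$ even, so
\begin{equation}\label{eq:key}
\delta K(\sigma_{\Lm,\la})\ge1 .
\end{equation}

It remains to express $\sigma_\star$ through $K$. For any $s>0$ we have $G-sU=(1+s^2)G-sW_s$ and $\|W_s\|^2=1+s^2$. With $\Gb=\E[G\mid W_s]$, Lemma~\ref{lem:F}(a) gives
\[
K(s)=(1+s^2)^2\|\Gb\|^2-s^2(1+s^2)=s^2(1+s^2)J,\qquad J:=(1+s^2)\Ic(W_s)-1 .
\]
By Lemma~\ref{lem:F}(b), $K$ is continuous and $K(0^+)=0$. By Jensen's inequality, $K(s)\ge s^2\nu_f^2>0$. Hence $\delta K=1$ has a smallest positive root $r$, and $\delta K<1$ on $(0,r)$. By \eqref{eq:key}, $\sigma_{\Lm,\la}\ge r$.

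The fraction in $\Phi$ has numerator $(1+s^4J)/(1+s^2)$ and denominator $\delta s^2J$. Completing the square in $x$ gives
\[
\Phi(s,x)=\frac1{\delta K(s)}+\frac{1+s^2}{\delta s^2}\Big(\delta x-\frac{s^2}{1+s^2}\Big)^2 .
\]
So $\Phi(s,x)>1$ for all $s<r$ and all $x$, while $\Phi(r,x)=1$ exactly when $\delta x=r^2/(1+r^2)$, a number in $(0,1)$. Therefore $\sigma_\star=r$.\qed

\end{document}
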